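# North-West Corner solutions in a typical triangulation of the product of two simplices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The continuous ways of selecting a vertex of the $m\times n$ transportation polytope, as a function of the supplies and demands, correspond to the triangulations of $\Delta_{m-1}\times\Delta_{n-1}$. We prove that, for $m\le n$ and $m\to\infty$, almost all of them select a North-West Corner solution for all but a fraction $O(\log^2 m/m)$ of the supplies and demands. If $Cm\le n\le m^{4/3}/\log^2m$, for a suitable constant $C$, almost all of them also single out one circular order of the rows. Any four given rows then follow this order with probability $1-o(1)$, unless one of them is a leaf of the solution.

&nbsp;

An instance of the $m\times n$ transportation problem has *margins* $(r,c)$, which are non-negative supplies $r_1,\dots,r_m$ and demands $c_1,\dots,c_n$ with equal totals. Its feasible solutions, the non-negative matrices $X$ with row sums $r$ and column sums $c$, form the transportation polytope. Let $G(X)$ be the bipartite graph on the rows and columns with an edge for each positive entry of $X$. Then $X$ is a vertex exactly if $G(X)$ is a forest, and a forest supports at most one solution with given margins [11].

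The best known way to produce a vertex is the North-West Corner rule. Following Stougie [16], we call a vertex a *NWC-solution* if this rule produces it for some order of the rows and some order of the columns. He used these solutions to bound the diameter of the polytope. He also characterized them [16, Lemma 3]: they are the vertices for which every component of $G(X)$ is a caterpillar, that is, a path with leaves attached. Such trees are rare. For $m=n$ they make up at most $4^n n!^2$ of the $n^{2n-2}$ spanning trees, an exponentially small fraction.

For fixed orders, the North-West Corner solution depends continuously on the margins. Let us call any continuous map from margins to vertices of their polytopes a *rule*. There are finitely many rules, and we ask how a typical one compares with the North-West Corner rule.

As we recall below, rules are the same as triangulations of $\Delta_{m-1}\times\Delta_{n-1}$ without new vertices. Their combinatorics has been studied extensively [2], [6], [14]. Minimizing a generic cost gives a rule, and the triangulations obtained in this way are called regular. For bounds on their number see [1], [15]. Special costs lead to NWC-solutions, for example Monge costs on a line [10] or on a circle [5]. A related cyclic triangulation appears in [4]. Santos [15] described the case $m=3$ by lozenge tilings, and showed that for fixed $m\ge3$ almost all triangulations are non-regular. We know of no earlier description of the simplices of a typical triangulation when $m$ is large.

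We will show that for $m\le n$ and $m\to\infty$ a typical rule chooses a NWC-solution for almost all margins (Theorem 1). The orders that generate this solution vary with the margins. However, for $Cm\le n\le m^{4/3}/\log^2m$ the row orders essentially all come from one circular order (Theorem 2).

The proof is by counting. We partition the rules into few classes and show that a class can be large only if its trees are mostly caterpillars. The partition uses the method of Kleitman and Winston [12], in the spirit of its application to matroids in [3].

Throughout, $2\le m\le n$ and
$$\kappa=\frac1{m+n}\binom{m+n}{m},\qquad \varepsilon=\frac{\ln^2m}{m}.$$
Implied constants are absolute. Both theorems are trivial for bounded $m$, so we assume that $m$ is large.

We begin with some standard facts. A matrix is *chosen* by the rule $\rho$ if it is the value of $\rho$ at its own margins. We then call its graph chosen too.

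**Lemma 1** *If $X$ is chosen, $Y\ge0$ and $G(Y)\subseteq G(X)$, then $Y$ is chosen.*

PROOF. The non-negative matrices with graph exactly $G(X)$ form a connected set, in which the chosen ones form a closed subset. This subset is also open. Indeed, if $Y$ is near one of its members, the vertex chosen for the margins of $Y$ is supported on a forest containing $G(X)$, and so equals $Y$. Hence all these matrices are chosen, and so are their limits. $\square$

The chosen forests therefore span simplices whose relative interiors partition $\Delta_{m-1}\times\Delta_{n-1}$, the set of margins of total 1. Conversely, barycentric coordinates turn a triangulation into a rule. By *random margins* we mean a uniform point of this product.

Let $A$ and $B$ be the sets of non-negative integer $m$-vectors with sum $n$ and $n-1$, respectively. Then $|A|=m\kappa$ and $|A|/2\le|B|\le|A|$. The *width* $|a|$ of a vector is the size of its support. Two points of $A$ are *adjacent* if they are $b+e_i$ and $b+e_k$ with $b\in B$ and $i\ne k$. For $a\in A$ we write $\rho(a)$ for the vertex chosen for supplies $a$ and unit demands. It assigns each column to one row.

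**Lemma 2** *For every $b\in B$ a rule $\rho$ chooses exactly one spanning tree $T_b$ in which each row $i$ has degree $b_i+1$. For random margins these trees are equally likely.*

*Rooting $T_b$ at row $i$ and assigning each column to its parent gives $\rho(b+e_i)$.*

*The values $\rho(a)$ with $\operatorname{supp}a\subseteq I$ determine $\rho$ on all margins whose supplies vanish outside $I$.*

PROOF. The first part is [14, Lemmas 12.5 and 12.7]. The second follows from Lemma 1, since the rooted assignment has row sums $b+e_i$. In particular, the neighbours of row $i$ in $T_b$ are the columns it receives in $\rho(b+e_i)$. So the values on $A$ determine the trees, and hence the rule. Applying this to the rule restricted to the rows in $I$ gives the third part (cf. [6, Proposition 4.2]). $\square$

Rules *agree up to $L$* if they have the same values at all $a\in A$ with $|a|\le L$.

**Lemma 3** *Let $Y\neq Y'$ have the same margins and be chosen by two rules that agree up to $L$. Then $Y$ and $Y'$ differ in more than $L$ rows.*

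PROOF. Subtract the entrywise minimum of $Y$ and $Y'$ from both, and apply Lemmas 1 and 2. $\square$

Next we construct many rules. The choice of a residue class in the proof is borrowed from the codes of Graham and Sloane [7].

**Lemma 4** *There are at least $2^{\kappa-1}$ rules.*

PROOF. Let $M$ be the total supply. Let $R_i$ and $C_j$ be the partial sums of $r$ and $c$, extended to $j\in\mathbb Z$ by $C_{j+n}=C_j+M$. On a circle of length $M$, give row $i$ the arc $[R_{i-1},R_i]$ and column $j$ the arc $[C_{j-1}+\theta,C_j+\theta]$. The lengths of the overlaps form a feasible solution $X(\theta)$, continuous in $(r,c,\theta)$. If $\theta=R_i-C_j$ for some $i,j$, it is a NWC-solution.

Consider the integer vectors $w$ with $w_1\le\dots\le w_m\le w_1+n$, and put
$$a(w)=(w_1-w_m+n,\ w_2-w_1,\ \dots,\ w_m-w_{m-1}).$$
Every $a\in A$ equals $a(w)$ for exactly one $w$ with sum in $\{0,\dots,m-1\}$. Hence there is a $t$ such that at least $(|A|-m)/m=\kappa-1$ vectors $w$ with sum $t$ have $|a(w)|\ge2$. For every $w$ with sum $t$ let
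$$\alpha_w=\max_i\,(R_i-C_{w_i}),\qquad \beta_w=\min_i\,(R_i-C_{w_i-1}),$$
and let $K_w$ be the closed set of margins with $\alpha_w\le\beta_w$.

Thus $\alpha_w\le\theta\le\beta_w$ says that $R_i\in[C_{w_i-1}+\theta,C_{w_i}+\theta]$ for all $i$. For generic margins, the vector $w$ defined by this condition increases one unit at a time as $\theta$ decreases, so at some moment it has sum $t$. Therefore the sets $K_w$ cover all margins.

If $w\ne w'$, then $w'_i<w_i$ for some $i$, which gives $\beta_w\le\alpha_{w'}$. Likewise $\beta_{w'}\le\alpha_w$. So these four numbers coincide on $K_w\cap K_{w'}$. We may therefore use either $X(\alpha_w)$ or $X(\beta_w)$ on $K_w$, independently for each $w$, and always obtain a rule. At supplies $a(w)$ and unit demands we have $\beta_w=\alpha_w+1$, so the two options differ if $|a(w)|\ge2$. $\square$

The next three lemmas limit the freedom of a rule. The *values* of a point $a$ in a family $\mathcal F$ of rules are the assignments $\rho(a)$ with $\rho\in\mathcal F$.

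**Lemma 5** *Let $a=b+e_i$ and $a'=b+e_k$ be adjacent, and let $K=\operatorname{supp}b\cup\{i,k\}$. Suppose that the rules of $\mathcal F$ agree up to $L$ and at $a'$. For $\rho\in\mathcal F$ let $P_\rho$ be the path from $i$ to $k$ in $T_b$.*

*(i) All $\rho$ for which $P_\rho$ has at most $L/2$ rows agree at $a$.*

*(ii) If $|K|=L+1\ge3$, then $a$ has at most two values.*

*(iii) If $|K|\le1.1L$ and $10$ divides $L$, then $a$ has at most three values.*

PROOF. The rows of $P_\rho$ lie in $K$. We get $\rho(a)$ from $\rho(a')$ by handing each column of $P_\rho$ to the row before it, so it suffices to count paths. Doing this only between two rows $u$ and $v$ of the path gives a chosen assignment with supplies $a'+e_u-e_v$. Lemma 3 now shows:

$(*)$ If $u$ precedes $v$ on two of the paths, then their parts from $u$ to $v$ are equal, or together contain more than $L$ rows.

This gives (i).

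For (ii), suppose that two paths share an interior row. Their parts up to this row miss $k$, and their parts from this row on miss $i$, so the paths are equal. By $(*)$, two different paths therefore partition the non-empty set $K\setminus\{i,k\}$. Three paths cannot do so pairwise.

For (iii), let a path with more than $L/2$ rows *own* its rows in positions $0.1L+1,\dots,0.5L$. If two paths own the same row, they agree up to that row by $(*)$. Their remaining parts avoid at least $0.1L$ rows of $K$, so these agree too. As $3\cdot0.4L>|K|$, at most two paths have more than $L/2$ rows. By $(*)$ there is at most one other path. $\square$

Order $A$ by width, and points of equal width by the value of their first non-zero coordinate, breaking ties arbitrarily.

**Lemma 6** *A rule has at most $(n!)^{m^2}$ possible restrictions to the points of width at most 2. At any other point it has at most two possible values, given its values at all earlier points.*

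PROOF. On two fixed rows, the assignments at adjacent points differ in one column, so together they are described by an order of the columns. If $|a|\ge3$, let $i$ be the first row of $\operatorname{supp}a$ and let $k$ be another. Then $a-e_i+e_k$ is earlier than $a$, and Lemma 5(ii) applies with $L=|a|-1$. $\square$

The width of a uniform point of $A$ equals $k$ with probability $\binom mk\binom{n-1}{k-1}/|A|$. This is a hypergeometric distribution with mean $\mu=mn/(m+n-1)>m/2$. By [9], a deviation from $\mu$ of at least $t$ has probability at most $2e^{-2t^2/m}$.

From now on $L$ is a multiple of 10 between $0.95\mu$ and $0.96\mu$. A point $a\in A$ is *low* if $|a|\le L$, *high* if $|a|\ge1.1L$, and *middle* otherwise. Only $O(\kappa/m)$ points are low or have width at least $1.1L-1$.

**Lemma 7** *Let the rules of $\mathcal F$ agree up to $L$. Let $f\ne f'$ be values of a middle point, and let $g\ne g'$ be values of an adjacent point. Then one of the pairs $(f,g)$, $(f,g')$, $(f',g)$, $(f',g')$ occurs in no rule of $\mathcal F$.*

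PROOF. Suppose that all four occur. Then the union of each pair lies in a tree $T_b$ chosen by a rule of $\mathcal F$. Take a cycle $Z$ alternating between $f$ and $f'$, and a cycle $Z'$ alternating between $g$ and $g'$. By Lemma 3 each has more than $L$ rows. Together they have at most $1.1L$ rows, so they share at least two.

Let $P$ be an arc of $Z$ between consecutive shared rows $u$ and $v$, and let $P'$ be a shortest arc of $Z'$ from $u$ to $v$. If $Z'$ has $z$ rows, then $P$ and $P'$ together have at most $(1.1L-z)+z/2+1\le L$ rows. Number the edges of both arcs starting from $u$. Let $Y$ be the sum of the odd edges of $P$ and the even edges of $P'$, and let $Y'$ be the sum of the even edges of $P$ and the odd edges of $P'$. These matrices have the same margins, and each is supported in one of the four unions. By Lemmas 1 and 3 they are equal, which means that $P=P'$.

It follows that $Z=Z'$. But then one of the four unions contains this whole cycle, a contradiction. $\square$

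We will use the estimate
$$\sum_{b\in B}\frac1{|b|}=\sum_{k\ge1}\frac1k\binom mk\binom{n-2}{k-1}<\frac1{n-1}\binom{m+n-1}{m}=\frac{n\kappa}{n-1}=:\kappa'.\tag{1}$$

**Lemma 8** *The rules can be partitioned into $2^{O(\varepsilon\kappa)}$ classes with the following properties. The rules of a class agree up to $L$. Every middle point has at most two values, and at most $(1+1/m)\kappa'$ middle points have two values.*

PROOF. First fix the values at the low points. By Lemma 6 there are $2^{O(\kappa/m)}$ possibilities, since $m\kappa\ge\binom{n+6}{6}$ gives $m^2n\log n=O(\kappa/m)$.

Consider the adjacency graph on the points that are not high. By moving units within its support, a middle point has at least $L^2$ neighbours in this graph and is connected to a low point. Select each point with probability $2\ln m/L^2$, and add the middle points that have no selected neighbour. This shows that some set $D$ of $O(\kappa\log m/m)$ points contains, or is adjacent to, every middle point.

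As long as $D$ has points whose values are not fixed, take a shortest path from the fixed points to these. It has at most three edges, since otherwise a point of $D$ at or next to its third point would give a shorter path. Fix the values along this path one by one. By Lemma 5(iii) there are at most $3^{3|D|}$ outcomes altogether, and afterwards every middle point has at most three values.

For a current class, let $U$ be the set of middle points with more than one value, and let $\Delta$ be the maximum degree of the graph induced on $U$. Let $\Phi$ be the sum, over $U$, of the number of values minus one. We need two lower bounds on $\Delta$.

First, if a middle point $a$ has three values, then $\Delta\ge0.1L^2$. Take three rules with these values, and let $b=a-e_i$ with $i\in\operatorname{supp}a$. In each of the three trees $T_b$, the $L/2-1$ other rows of $\operatorname{supp}a$ nearest to $i$ are reached by paths with at most $L/2$ rows. As $|a|<1.1L$, at least $0.1L$ rows $k$ are reached in this way in two of the trees. By Lemma 5(i), each such point $b+e_k$ is in $U$. There are more than $L$ choices for $i$, which gives the bound.

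Secondly,
$$|U|\le(1+\Delta/L)\,\kappa'.\tag{2}$$
To see this, let $u_b$ be the number of points $b+e_i$ in $U$. For $a\in U$, the $|a|$ numbers $u_{a-e_i}$ have average at most $1+\Delta/L$. By convexity their reciprocals have average at least $1/(1+\Delta/L)$. Sum these averages over $a\in U$. Each $b$ contributes at most $1/|b|$, so (1) gives (2).

If the class does not yet have the required properties, take $a\in U$ of degree $\Delta$. By Lemma 7, some value $f$ of $a$ excludes a value at each of at least $\Delta/3$ neighbours. Split the class by asking whether $\rho(a)=f$. Either answer decreases $\Phi$, and the answer yes decreases it by at least $\Delta/3$. Repeat this in both parts.

Any sequence of answers has length at most $2m\kappa$. While a point with three values exists, there are $O(\kappa/m)$ answers yes. After that $\Phi=|U|$, and by (2) each yes multiplies $\Phi-\kappa'$ by at most $1-L/(3\kappa')$. We stop when this difference is at most $\kappa'/m$. So every sequence has at most $y$ answers yes, for some $y=\Theta(\kappa\log m/m)$. The number of such sequences is at most $(2em\kappa/y)^y=2^{O(\varepsilon\kappa)}$. $\square$

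Fix $\xi$ with $\varepsilon\le\xi\le1$. Call a class *large* if its size is at least $2^{\kappa-1-\xi\kappa}$ divided by the number of classes. By Lemma 4, all but a fraction $2^{-\xi\kappa}$ of the rules lie in large classes. A large class has at least $2^{(1-O(\xi))\kappa}$ members, which is nearly the most that Lemma 8 allows. This forces the following structure.

**Lemma 9** *For every large class $\mathcal F$ there is a set $\Gamma$ of at most $2\kappa$ points with two values each. Any two of them are non-adjacent and take all four pairs of values. Moreover, all but $O(\xi)|B|$ points $b\in B$ are* good, *in the following sense.*

*(i) There is a row $s(b)$, the* sink, *such that $a=b+e_{s(b)}$ is in $\Gamma$. All other points $b+e_i$ have a single value.*

*(ii) The two values of $a$ differ in one cycle $Z_b$, and the rows of this cycle are those of $\operatorname{supp}a$.*

*(iii) According to the value of $a$, the tree $T_b$ consists of $Z_b$ minus one or the other edge at the sink, with leaves attached. The leaves are attached in the same way in both cases.*

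PROOF. Let $U$ be the set of middle points with two values. By Lemma 6, given the values on $U$, there are $2^{O(\kappa/m)}$ possibilities for the high points. Hence $|U|=(1+O(\xi))\kappa$. We remove four kinds of points from $U$.

Call two points of $U$ *dependent* if they take at most three pairs of values. Let $E$ be the union of a maximal set of disjoint dependent pairs. Then $|\mathcal F|\le2^{|U|+O(\kappa/m)}(3/4)^{|E|/2}$, so $|E|=O(\xi\kappa)$.

Call $a\in U$ *redundant* if its two values differ in fewer than $|a|$ rows. By Lemma 3 its value is then determined by the values at earlier points. So only $O(\xi\kappa)$ points are redundant.

Call two points of $U$ *twins* if their values $f,f'$ and $g,g'$ can be named so that $f-f'=g-g'$. Twins are dependent, since a rule with values $f$ and $g'$ would choose both the positive and the negative part of $f-f'$. A set of mutual twins thus has at most one point outside $E$, and at most $2|E|$ points have a twin.

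Let $\Gamma$ be $U$ without $E$, the redundant points, the points with a twin, and the points of width $1.1L-1$. Then $|\Gamma|\ge(1-O(\xi))\kappa$. No two points of $U\setminus E$ are dependent, so by Lemma 7 no two are adjacent.

Declare $b$ good if some point $b+e_s$ is in $\Gamma$, and no point $b+e_i$ is high or in $E$. Then (i) holds. For $a\in\Gamma$, the points $a-e_i$ of $B$ contribute at least 1 to the sum in (1), and different $a$ give different points. The rest of $B$ therefore contributes $O(\xi\kappa)$, and so has $O(\xi m\kappa)$ points. A point that is high or in $E$ spoils at most $m$ points $b$. Hence all but $O(\xi)|B|$ points are good.

Let $b$ be good, with sink $s$, and let $a=b+e_s$. By Lemma 2 there are two trees $T,T'$ that occur as $T_b$, and they have the same edges at all rows except $s$. Deleting $s$ from either leaves the same forest. To some component of this forest, $s$ is joined through a column $j$ in $T$ and through a different column $j'$ in $T'$. No other component contains a row $i$, because rooting at $i$ would give $j$ to $s$ in $T$ but not in $T'$, contrary to (i). So the other components are single columns, and $T'=T-(s,j)+(s,j')$. The two values of $a$ differ exactly in the unique cycle $Z_b$ of $T\cup T'$. As $a$ is not redundant, (ii) follows.

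A row $i$ outside $Z_b$ has $b_i=0$, so it is a leaf. Suppose that a column $x$ outside $Z_b$ is not a leaf. Both values of $a$ assign $x$ to the same row $u$ of $Z_b$, and in both trees $x$ has a further neighbour $v$ outside $Z_b$. Handing $x$ from $u$ to $v$ gives two values of the point $a-e_u+e_v$, which is not high. This point is then a twin of $a$, a contradiction. This proves (iii). $\square$

The tree $T_b$ of a good point is a caterpillar. With Lemma 2 and the characterization in [16] we obtain our first result.

**Theorem 1** *Let $2\le m\le n$ and $\ln^2m/m\le\xi\le1$. All but a fraction $2^{-\xi\kappa}$ of the rules choose, for random margins, a NWC-solution with probability $1-O(\xi)$.*

We now compare the orders in which different caterpillars visit the rows. Circular orders are always taken up to reversal. We keep a large class $\mathcal F$ fixed. Let $\eta>0$ be a small absolute constant, and assume that $n\ge2m/\eta$. Constants in $O(\eta)$ will not depend on $\eta$.

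Call a good point $b$ *proper* if $b_{s(b)}>0$. For $a\in A\setminus\Gamma$, let $S(a)$ be the set of rows $i\in\operatorname{supp}a$ for which $a-e_i$ is proper. For $i\in S(a)$ write $s_i=s(a-e_i)$. Then $s_i\ne i$, because $a\notin\Gamma$. The rows $s_i$ are distinct, because no two points of $\Gamma$ are adjacent.

The two *branches* of $i\in S(a)$ are the sequences of rows on the paths from $i$ to $s_i$ in the two possible trees $T_{a-e_i}$. By Lemma 9 they share only their ends, and together they cover $\operatorname{supp}a$. This is also true if $i$ is a leaf. Thus $i$ defines a circular order on $\operatorname{supp}a$, which extends the order of the rows on $Z_{a-e_i}$.

**Lemma 10** *Let $a\in A\setminus\Gamma$. Suppose that $|S(a)|\ge(1-3\eta)m$, and that some branch has at least $(\frac12+10\eta)m$ rows. Then all $i\in S(a)$ define the same circular order on $S(a)$.*

PROOF. Write $S=S(a)$. Different rows $i\in S$ give different points $a-e_i+e_{s_i}$ of $\Gamma$. Hence any two branches of different rows occur in one rule $\rho\in\mathcal F$. Suppose that $u$ precedes $v$ on both. Starting from $\rho(a)$ and handing each column between $u$ and $v$ to the next row gives $\rho(a-e_u+e_v)$, whichever of the two paths we use. Therefore:

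(a) If $u$ precedes $v$ on two branches of different rows, then these branches agree from $u$ to $v$.

Since $s_u$ lies on a branch of $v$, and sinks are distinct, this implies:

(b) If $v\in S$ is interior to a branch of $u$, then the part from $v$ to $s_u$ is a proper initial part of a branch of $v$.

Let the *length* of a branch be its number of rows in $S$. Call a branch *long* if its length is at least $(\frac12+4\eta)m-1$. A row has at most one long branch.

The given branch has length at least $(\frac12+7\eta)m$. Pass to its second row in $S$ and to the branch of that row supplied by (b), and continue in the same way. In each step the length drops by at most one, and it drops only if the new sink is outside $S$. At most $3\eta m$ rows have their sink outside $S$. So all branches are long, up to and including the first repetition of a row. From then on the sequence of rows runs periodically around a cycle $\Omega\subseteq S$. For $u\in\Omega$, the rows of $S$ on the long branch of $u$ are $u$ and its successors on $\Omega$, in order.

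We claim that $\Omega=S$. Suppose that $v\in S\setminus\Omega$. At least $|\Omega|-3\eta m$ rows $u\in\Omega$ have their sink in $S$, and hence in $\Omega$. One branch of $v$ contains at least half of these sinks. Let $s_u$ be the last of them on this branch. The row $v$ lies on the branch of $u$ that is not long, and by (a) that branch contains the same half of the sinks. Counting rows of $\Omega$ on the two branches of $u$ gives
$$(\tfrac12+4\eta)m-1+\tfrac12(|\Omega|-3\eta m)\le|\Omega|+2 .$$
This is impossible, as $|\Omega|\le m$.

Now fix $u\in S$, and let $z$ be the last row of $S$ on its long branch. The rows of $S$ interior to the other branch of $u$ form the open arc of $\Omega$ from $z$ to $u$. We have to show that this branch visits them backwards. The arc is so short that the long branch of $z$, and that of every row of the arc, reaches $u$.

Suppose that $v$ precedes $w$ both on the arc and on the other branch of $u$. By (b), the part of that branch from $v$ to $s_u$ begins a branch of $v$. It contains $w$, so this is the long branch of $v$. It does not contain $u$, so $s_u$ lies between $v$ and $u$ on the long branch of $v$. By (a) the same holds on the long branch of $z$.

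However, $s_u$ also occurs before $v$ on the long branch of $z$. Indeed, either $s_u=z$, or by construction this branch begins with the part of the long branch of $u$ from $z$ to $s_u$. This contradiction shows that $u$ defines the circular order of $\Omega$. $\square$

To spread this local agreement we need an isoperimetric inequality. Call $b\in B$ and $b+e_i\in A$ *incident*.

**Lemma 11** *Suppose that all but a fraction $\gamma$ of $A$, and all but a fraction $\gamma$ of $B$, is coloured, and that incident coloured points have the same colour. Then one colour covers all but a fraction $O(\gamma n^{3/2}/m)$ of $A$ and of $B$.*

PROOF. Start a Pólya urn with one ball for each row, and make $2n$ draws. The draws are exchangeable, and the vector of counts of any $k$ of them is uniform among the non-negative integer vectors with sum $k$. For $I\subseteq\{1,\dots,n\}$, let $a(I)\in A$ count the draws with index in $I\cup\{n+1,\dots,2n-|I|\}$. If $|I|<n$, let $b(I)\in B$ count the same draws except the last. For $t\notin I$, both $a(I)$ and $a(I\cup\{t\})$ are incident with $b(I)$.

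Delete $I$ from the $n$-cube if $a(I)$ or $b(I)$ is uncoloured. The expected fraction deleted is at most $2\gamma$, and the colour of $a(I)$ is constant on each remaining component. By Harper's theorem [8], deleting a fraction $x$ of the vertices of the $n$-cube leaves a component with all but a fraction $O(x\sqrt n)$ of them. So for independent uniform $I,I'$, the points $a(I)$ and $a(I')$ are coloured alike with probability $1-O(\gamma\sqrt n)$.

This pair is one step of a reversible Markov chain on $A$ with uniform stationary distribution. In a step we make $d$ further draws and discard $d$ random old ones. Here $d$ is independent of the state and has mean at least $n/4$.

Couple two copies of the chain that differ in one ball. That ball is kept with probability $1-d/n$, and on average it has $d/(m+n)$ descendants among the new draws. The expected distance after one step is therefore at most $1-m/(8n)$. By path coupling and [13, Theorem 13.1], such a contraction gives a spectral gap of at least $m/(8n)$.

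Apply the resulting Poincaré inequality to the indicators of the colour classes and of the uncoloured set, and add up. It shows that two independent uniform points of $A$ are coloured alike with probability $1-O(\gamma n^{3/2}/m)$. This proves the statement for $A$. It follows for $B$ because $a(\emptyset)$ and $b(\emptyset)$ are uniform and incident. $\square$

Put $\delta=\xi n^{3/2}/m$.

**Lemma 12** *Every set $Q$ of four rows has a circular order $\sigma_Q$ such that $Z_b$ visits $Q$ in this order, for all but $O(\delta)|B|$ of the good points $b$ with $Q\subseteq\operatorname{supp}b$.*

PROOF. Let $A_Q$ and $B_Q$ consist of the points whose support contains $Q$. They are copies of $A$ and $B$ with $n-4$ in place of $n$, and they make up a constant fraction of $A$ and $B$.

*Mark* each proper $b\in B_Q$ with the circular order of $Q$ on $Z_b$. Mark $a\in A_Q$ if it satisfies the conditions of Lemma 10 and $Q\subseteq S(a)$, using the order of $Q$ given by that lemma. Incident marked points have the same mark. Too many points are unmarked for Lemma 11 to be useful, so we pass to local majorities.

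Call a point of $A\cup B$ *faulty* if it is in $\Gamma$, or is a point of $B$ that is not good, or has more than $\eta m$ zero coordinates. By Lemma 9 and the concentration of the width, there are $O(\xi)|A|$ faulty points. For $v\in A_Q\cup B_Q$ consider the random points
$$x=v-e+e_{g_1}+\dots+e_{g_p}-e_{h_1}-\dots-e_{h_{p'}},\qquad 0\le p,p'\le3,$$
where $e$ is $0$ or one of the $e_q$ with $q\in Q$, and the indices are independent uniform rows. Call $v$ *nice* if, for each choice of $e,p,p'$, the point $x$ is faulty with probability at most $\eta^2$. For fixed indices the map $v\mapsto x$ is injective. By Markov's inequality, all but $O(\xi)|A|$ points are nice.

Let $v$ be nice, and let *usually* mean with probability $1-O(\eta)$. As $v$ is not faulty, $x$ is usually non-negative, and for $e=0$ its support usually contains $Q$. For $p,p'\le2$ we have the following three facts.

1. *If $x$ has sum $n$ and $e=0$, then usually $x\notin\Gamma$ and $|S(x)|\ge(1-3\eta)m$.* Usually $x$ is not faulty, and at most $\eta m$ of the points $x-e_i\in B$ fail to be good. Those that are good but not proper have distinct sinks among the zero coordinates of $x$.

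2. *If $x$ has sum $n-1$ and $p\ge1$, then usually $x$ is proper.* Write $x=x'+e_{g_1}$. Usually $x'\ge0$, and $x'$ has at most $\eta m+3$ zero coordinates. The good points $x'+e_g$ have distinct sinks, as no two points of $\Gamma$ are adjacent. Those that are not proper have their sink at a zero coordinate of $x'$.

3. *If $x$ has sum $n-1$, $e=0$, $p\le1$, and $x$ is usually proper, then $x+e_g$ is usually marked, where $g$ is a new random row.* Fact 1 applies to $x+e_g$, and fact 2 shows that usually $Q\subseteq S(x+e_g)$. Usually $Z_x$ has at least $(1-\eta)m$ rows. Then all but $O(\eta)m$ rows $g$ lie on $Z_x$ and have a branch of at least $(\frac12+10\eta)m$ rows.

Call $v+e_g-e_h$, with $g,h$ random, a *translate* of $v$. Take two independent translates $v+e_g-e_h$ and $v+e_{g'}-e_{h'}$, and put $y=v+e_g+e_{g'}-e_h-e_{h'}$. The two translates are joined by a chain of incident points:

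- through $y+e_{h'}$, $y$, $y+e_h$ if $v\in B_Q$;
- through $y-e_{g'}$, $y$, $y-e_g$ if $v\in A_Q$.

By the three facts, all five points are usually marked. Hence the translates of $v$ usually carry one particular mark. We take it as the *colour* of $v$.

If two nice points are incident, then so are their translates by the same vector. For small $\eta$ the two points therefore have the same colour. If a nice point $b\in B_Q$ is proper, the chain $b$, $b+e_g$, $b+e_g-e_h$ shows that its colour equals its mark. Lemma 11 now gives an order $\sigma_Q$ that is the mark of all but $O(\delta)|B|$ proper points of $B_Q$.

It remains to deal with good points that are not proper. The cycle $Z_b$ depends only on $a=b+e_{s(b)}\in\Gamma$. Call $a$ *wrong* if this cycle visits $Q$ in an order other than $\sigma_Q$. All but $O(\kappa/m)$ points of $A$ have at least $m/2$ coordinates that are at least 2. To see this, condition on the support, subtract 1 from each of its coordinates, and use the concentration of the width again.

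If such a point $a$ is wrong, then at least $m/2-4$ of the points $a-e_i\in B_Q$ are either not good, or proper with a mark other than $\sigma_Q$. Different $a\in\Gamma$ give different points. So $O(\delta|B|/m)$ points are wrong, and each accounts for at most $m$ good points $b$. $\square$

**Theorem 2** *There is a constant $C$ such that the following holds for $m\ge2$, $n\ge Cm$ and $\ln^2m/m\le\xi\le1$. For all but a fraction $2^{-\xi\kappa}$ of the rules there is a circular order $\sigma$ of the rows with this property. For any four rows and for random margins, with probability $1-O(\xi n^{3/2}/m)$ the chosen tree is a caterpillar in which either one of the four rows is a leaf, or the backbone visits them in the circular order $\sigma$.*

PROOF. Take $C=2/\eta$ and a rule in a large class. We may assume that $\delta$ is below a small constant, since otherwise there is nothing to prove.

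Any seven rows lie in the support of a constant fraction of $B$. By Lemmas 9 and 12, some cycle $Z_b$ then induces $\sigma_Q$ on all their four-element subsets $Q$. A circular order is determined by its restrictions to four-element sets. So every set of at most seven rows has a unique circular order inducing the orders $\sigma_Q$.

For each such set that contains rows 1, 2 and 3, read this order starting at row 1, in the direction that meets row 2 before row 3. The resulting linear orders are compatible under restriction, so they combine to a linear order of all rows. Closing it up gives a circular order $\sigma$ that induces every $\sigma_Q$. The rows that are not leaves of $T_b$ are those in $\operatorname{supp}b$. The theorem therefore follows from Lemmas 2, 9 and 12. $\square$

For $\xi=\varepsilon$ the error in Theorem 2 tends to 0 if $n\le m^{4/3}/\log^2m$. The alternative that one of the rows is a leaf is the unlikely one: by Lemma 2, under any rule a given row is a leaf with probability $(m-1)/(m+n-2)$.

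The definition of a rule involves neither costs nor orders. Nevertheless, a typical rule chooses caterpillars and, in this range, arranges its rows around a circle, as the rules of Lemma 4 do. The reason is visible in Lemma 9. A caterpillar can be closed into a long cycle, along which a rule can be changed without affecting other trees, and such changes account for nearly all the freedom that rules have.

We emphasize that Theorem 2 is more limited than Theorem 1. The condition $n\ge Cm$ makes almost all sinks lie in the support, which Lemma 10 needs, and we have not proved the theorem for $m=n$. Nor have we shown that the columns follow a circular order. For $n$ much larger than $m$, Lemma 11 is too weak to exclude different circular orders in different regions of the margins. It would be interesting to know whether such regions do occur.

**References**

[1] X. Allamigeon, Y. Chen, S. Gaubert and X. Goaoc, The number of tropical order types and coherent matching fields, arXiv:2610.40622, 2026.

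[2] F. Ardila and M. Develin, Tropical hyperplane arrangements and oriented matroids, *Mathematische Zeitschrift 262*, 2009, 795–816.

[3] N. Bansal, R.A. Pendavingh and J.G. van der Pol, On the number of matroids, *Combinatorica 35*, 2015, 253–277.

[4] C. Ceballos, A. Padrol and C. Sarmiento, Dyck path triangulations and extendability, *Journal of Combinatorial Theory A 131*, 2015, 187–208.

[5] J. Delon, J. Salomon and A. Sobolevski, Fast transport optimization for Monge costs on the circle, *SIAM Journal on Applied Mathematics 70*, 2010, 2239–2258.

[6] P. Galashin, G. Nenashev and A. Postnikov, Trianguloids and triangulations of root polytopes, arXiv:1803.06239, 2018.

[7] R.L. Graham and N.J.A. Sloane, Lower bounds for constant weight codes, *IEEE Transactions on Information Theory 26*, 1980, 37–43.

[8] L.H. Harper, Optimal numberings and isoperimetric problems on graphs, *Journal of Combinatorial Theory 1*, 1966, 385–393.

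[9] W. Hoeffding, Probability inequalities for sums of bounded random variables, *Journal of the American Statistical Association 58*, 1963, 13–30.

[10] A.J. Hoffman, On simple linear programming problems, in V. Klee (ed.), *Convexity*, Proceedings of Symposia in Pure Mathematics 7, American Mathematical Society, 1963, 317–327.

[11] V. Klee and C. Witzgall, Facets and vertices of transportation polytopes, in G.B. Dantzig and A.F. Veinott (eds.), *Mathematics of the decision sciences, Part 1*, American Mathematical Society, 1968, 257–282.

[12] D.J. Kleitman and K.J. Winston, On the number of graphs without 4-cycles, *Discrete Mathematics 41*, 1982, 167–172.

[13] D.A. Levin and Y. Peres, *Markov chains and mixing times*, American Mathematical Society, 2nd edition, 2017.

[14] A. Postnikov, Permutohedra, associahedra, and beyond, *International Mathematics Research Notices*, 2009, 1026–1106.

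[15] F. Santos, The Cayley trick and triangulations of products of simplices, *Contemporary Mathematics 374*, 2005, 151–177.

[16] L. Stougie, A polynomial bound on the diameter of the transportation polytope, SPOR-Report 2002-15, Technische Universiteit Eindhoven, 2002.
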